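# LATTICE AND DIRECTED ORDERS ON RINGS OF FINITE RANK: UNDECIDABILITY AND A FEASIBLE ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic question about a ring is whether it can be lattice-ordered and, failing that, whether it has a directed order. For subspaces of $\mathbb{R}^m$ with the inherited order, both properties have feasible tests. We study the two questions for associative unital rings with additive group $\mathbb{Z}^n$, given by their multiplication tables. We prove that the existence of a lattice order is undecidable, and so is the existence of a basis with nonnegative structure constants. For the real algebra with the same table, the existence of a lattice order is complete for the existential theory of the reals. In both settings, the existence of a directed order is decidable in polynomial time.

*Mathematics Subject Classification.* Primary 06F25; Secondary 03D35, 68Q17.

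*Key words and phrases.* Lattice-ordered ring, directed order, lattice-subspace, positive basis.

## 1. Introduction

Since the work of Birkhoff and Pierce [5], a central problem on ordered rings has been to tell which rings can be lattice-ordered. A special case occurs in categorification, where one needs a basis with nonnegative structure constants [7, 10].

By a *ring of finite rank* we mean a nonzero associative unital ring $A$ with additive group $\mathbb{Z}^n$, given by its multiplication table. The letter $\mathbb{K}$ denotes $\mathbb{Z}$ or a subfield of $\mathbb{R}$, and $A_{\mathbb K}=A\otimes\mathbb K$. An *order* on $A_{\mathbb K}$ is given by a positive cone $C\ni0$ such that

- $C+C\subseteq C$ and $\mathbb K^+C\subseteq C$,
- $CC\subseteq C$,
- $C\cap -C=\{0\}$.

It is *directed* if $C-C=A_{\mathbb K}$, and a *lattice order* if every two elements have a supremum. We do not assume that it is Archimedean or that $1>0$. A *positive basis* is a $\mathbb K$-basis with nonnegative structure constants. The coordinate-wise order of such a basis is an Archimedean lattice order.

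Orderability has mostly been studied for particular classes. Ma and Wojciechowski [12] described the lattice orders of full matrix algebras over subfields of $\mathbb R$, and Ma [11] exhibited simple algebras that have none. Schwartz and Yang [17] found directed orders on the ring $\mathbb C$, and recently He [9] and Bao and Zhang [2] found lattice orders on it. On the algorithmic side, Del Valle, Kreinovich and Wojciechowski [6] used linear programming to test whether a subspace of $\mathbb R^m$ is lattice-ordered or directed. Here we ask their two questions for rings, where the order has to be found. We know of no earlier complexity lower bound for this problem. We prove the following for rings $A$ of finite rank.

- No algorithm decides whether $A$ admits a lattice order, or whether it has a positive basis (Theorem 3.4).
- Deciding whether $A_{\mathbb R}$ admits a lattice order is $\exists\mathbb R$-complete, that is, polynomial-time equivalent to the existential theory of the reals. In particular, it is NP-hard (Theorem 3.5).
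- Whether $A_{\mathbb K}$ admits a directed order does not depend on $\mathbb K$ and is decidable in polynomial time (Theorems 4.1 and 4.2).

The rings in the first two results are noncommutative and have nonzero radical. We make no claim about the lattice problem for commutative rings.

The main step is to build rings in which every lattice order produces lattice-subspaces with prescribed order ideals. Our use of the Perron–Frobenius theorem in Lemma 2.4 is akin to its use on cells by Kildetoft and Mazorchuk [10].

We use the following standard facts [1, 4, 8] about finite-dimensional ordered vector spaces over a subfield of $\mathbb R$.

- A directed space has an *order unit*, that is, a positive element some multiple of which dominates any given element. We call $y$ *infinitesimal* if for some $v$ we have $-v\le ny\le v$ for all $n\in\mathbb N$. In a nonzero directed space the infinitesimals form a proper subspace.
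- An *order ideal* of a vector lattice is a subspace that contains $y$ whenever it contains $x$ and $|y|\le|x|$. Sums and intersections of order ideals are order ideals, and quotients by them are vector lattices. An *$\ell$-ideal* of a lattice-ordered algebra is a two-sided ideal that is an order ideal.
- The infinitesimals of a vector lattice form an order ideal. If it is zero, the lattice is Archimedean, and it is a finite direct sum of totally ordered subspaces of $\mathbb R$. A positive additive map between two such subspaces is multiplication by a nonnegative real number.
- The range of a positive projection $P$ on a vector lattice is a lattice-subspace, in which the modulus of $y$ is $P|y|$.

We also use the Riesz decomposition property of abelian lattice-ordered groups, and the fact that a lattice order on $A$ extends to one on $A_{\mathbb Q}$ in which $A$ is a sublattice.

## 2. Rigid Rings

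**Definition 2.1.** Let $\Lambda=\Lambda_0\oplus\dots\oplus\Lambda_L$ be a graded ring of finite rank, generated by $\Lambda_1$, with $\Lambda_0=\mathbb Z$, $L\ge3$ and $\Lambda_L\neq0$. Let $R_1,\dots,R_r\subseteq\Lambda_{\ge1}$ be graded right ideals. These data form a *frame* if

(F1) some $\mathbb Z$-basis of $\Lambda_{\ge1}$ contains a basis of each $R_i$,

and if, after tensoring with $\mathbb R$, the following hold for $k=1,2$ and $\lambda\in\Lambda_k$:

(F2) if $\lambda\ne0$, the two-sided ideal generated by $\lambda$ contains $\Lambda_L$;

(F3) if $\lambda\Lambda_{L-k}\subseteq R_i$, then $\lambda\in R_i$.

We attach a ring to each frame. Let $N$ be the ring without identity with basis $\nu_1,\nu_2,\nu_3$, in which $\nu_1\nu_2=-\nu_2\nu_1=4\nu_3$ and the other products of basis elements vanish. Put $\nu_4=-\nu_1-\nu_2-\nu_3$, so that $\nu_j\nu_l=4\varepsilon_{jl}\nu_3$ with $\varepsilon_{jl}\in\{0,\pm1\}$. The four elements $\kappa_j=(12,\nu_j)$ of $\Lambda\times N$ are linearly independent, and

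$$\kappa_j\kappa_l=(3-\varepsilon_{jl})(\kappa_1+\kappa_2+\kappa_3+\kappa_4)+4\varepsilon_{jl}\kappa_3. \tag{2.1}$$

After collecting terms, all coefficients here are nonnegative. Let $S$ be the span of the $\kappa_j$ and $\Lambda_{\ge1}$. It is closed under multiplication, and $S_{\mathbb Q}=\Lambda_{\mathbb Q}\times N_{\mathbb Q}$.

Let $G=(\mathbb Z/3)^r$, written multiplicatively with generators $\gamma_1,\dots,\gamma_r$. The *ring of the frame* is

$$A=\mathbb Z[G]\oplus X,\qquad X=(\mathbb Z[G]\otimes S)\Big/\sum_{i=1}^r(\gamma_i-1)\mathbb Z[G]\otimes R_i .$$

Its multiplication extends that of $\mathbb Z[G]$ by

$$\gamma'(\gamma\otimes s)=\gamma'\gamma\otimes s,\qquad(\gamma\otimes s)\gamma'=\gamma\otimes s,\qquad(\gamma\otimes s)(\gamma'\otimes s')=\gamma\otimes ss' \tag{2.2}$$

for $\gamma,\gamma'\in G$ and $s,s'\in S$. These rules are associative, and they pass to the quotient because each $R_i$ is a right ideal of $S$.

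Adjoin the $\kappa_j$ to a basis as in (F1). For an element $s$ of the resulting basis of $S$, put $H_s=\langle\gamma_i:s\in R_i\rangle$. Then

$$X=\bigoplus_s\mathbb Z[G/H_s]\otimes s, \tag{2.3}$$

so $A$ is a ring of finite rank.

**Lemma 2.2.** *If $\Lambda_{\ge1}\otimes\mathbb K$ has a positive basis containing a basis of each $R_i\otimes\mathbb K$, then $A_{\mathbb K}$ has a positive basis containing $1$.*

*Proof.* Adjoining the $\kappa_j$ gives a positive basis of $S_{\mathbb K}$, by (2.1) and because $\kappa_j$ acts on $\Lambda_{\geq1}$ as $12$. Form (2.3) over $\mathbb K$ with this basis. By (2.2), the elements of $G$ and the elements $\gamma H_s\otimes s$ form a positive basis. □

We now turn to the converse direction.

**Lemma 2.3.** *Let $M\ne0$ be a free $\mathbb K$-module of finite rank with a directed order. The convex cone generated by $M^+$ in $M\otimes_{\mathbb K}\mathbb R$ is pointed and has interior points. Every linear map preserving this cone has a real eigenvalue.*

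*Proof.* A linear relation with positive real coefficients among nonzero elements of $M^+$ would yield one with positive coefficients in $\mathbb K$, which is impossible. So the cone is pointed. It has interior points because it spans. Its dual cone is therefore nonzero, closed and pointed. If $T$ preserves the cone, Brouwer's theorem, applied to the normalized action of $1+T^*$ on a base of the dual cone, gives a real eigenvector of $T^*$. □

For the rest of this section, $F$ is a subfield of $\mathbb R$ and $A_F$ carries an arbitrary lattice order. We omit the subscript $F$ and write $A_{\mathbb Z}$, $\Lambda_{\mathbb Z}$ for the original rings. Put

$$\sigma=\frac1{|G|}\sum_{\gamma\in G}\gamma,\qquad e=\sigma\otimes1_\Lambda,\qquad f=\sigma-e .$$

By (2.2), $e$ and $f$ are orthogonal idempotents, and

$$eA=eAe=\sigma\otimes\Lambda,\qquad fA=fAf=Ff\oplus(\sigma\otimes N).$$

In particular, $eAf=fAe=0$. We identify $\Lambda$ with $eAe$. The maps $x\mapsto\sigma x$ and $\pi(x)=ex$ are multiplicative, and $\pi(A_{\mathbb Z})\subseteq\Lambda_{\mathbb Z}$.

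The radical of $A$ is $J=\Lambda_{\ge1}\oplus(\sigma\otimes N)\oplus(1-\sigma)X$, and
$$A/J\cong F\times F\times(1-\sigma)F[G].$$
Thus $A$ has two real characters $\chi_e,\chi_f$. Its other complex characters come from the nontrivial characters of $G$ and are not real.

Fix an order unit $u\ge|1|$ at which distinct characters take distinct values. This only requires avoiding finitely many proper subspaces. The eigenvalues of $u$ on any finite-dimensional module are among these values, and only $\chi_e(u)$ and $\chi_f(u)$ are real. Lemma 2.3 therefore gives:

$(*)$ *If $M$ is a finite-dimensional left $A$-module with a directed order such that $A^+M^+\subseteq M^+$ and $\sigma M=0$, then $M=0$.*

**Lemma 2.4.** *There are $\ell$-ideals $I_1\subset I$ and an idempotent $e'\in I$ such that $I_1$ is nilpotent, $\Lambda_{\ge1}\subseteq I_1$, $e'e=e'$, $ee'=e$, and the image of $e'$ is an order unit of $I/I_1$.*

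*Proof.* Let $I$ be a minimal non-nilpotent $\ell$-ideal, and let $I_1$ be the sum of the nilpotent $\ell$-ideals contained in it. No proper nonzero order ideal of $Y_0=I/I_1$ is a sub-bimodule. The infinitesimals form a sub-bimodule, so $Y_0$ is Archimedean. Embed it in $\mathbb R^q$, with one coordinate for each totally ordered summand. Its multiplication and the two actions of $A$ extend to $\mathbb R^q$, and positive elements act by nonnegative matrices.

Consider $Ty=uyu$ on $\mathbb R^q$. This matrix dominates the identity, and left or right multiplication by any positive element is dominated by a multiple of $T$. A $T$-invariant coordinate subspace is therefore a sub-bimodule, so $T$ is irreducible. By the Perron–Frobenius theorem, $T$ has an algebraically simple eigenvalue with a strictly positive eigenvector $v$.

Left and right multiplication by $u$ commute with $T$, so $v$ is an eigenvector of both, with real eigenvalues. Hence $v=e'v\tilde e$, where $e'$ and $\tilde e$ are spectral idempotents of $u$, each belonging to $\chi_e(u)$ or $\chi_f(u)$. Each lies in $A$ and is congruent modulo $J$, and hence conjugate, to $e$ or $f$. Since $eAf=fAe=0$, we have $\tilde e=e'$. The space $e'\mathbb R^qe'$ lies in a single generalized eigenspace of $T$, so it equals $\mathbb Rv$.

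The order unit $v$ is not nilpotent, for otherwise $Y_0$, and hence $I$, would be nilpotent. So $e'Y_0e'$, which spans $\mathbb Rv$, is nonzero and has no nonzero nilpotent elements. It is the image of the ideal $e'Ie'$ of the local algebra $e'Ae'$. It follows that $e'\in I$ and $e'Je'\subseteq I_1$. The image of $e'$ is a nonzero idempotent multiple of $v$, hence a positive multiple of $v$, hence an order unit.

Next we show that $e'$ is not conjugate to $f$. Choose a positive $a\in e'+I_1$. Its eigenvalues lie in $\{0,1\}$, and its spectral idempotent $e''$ for $1$ lies in $e'+I_1$. Thus $e''Je''\subseteq I_1$. A high power $p$ of $a$ is positive and is an invertible element of $e''Ae''$. Therefore $e''Je''=pI_1p$ is spanned by positive elements. If $e'$ were conjugate to $f$, this algebra would be isomorphic to $N$. But $xy=-yx$ in $N$, so all products of its positive elements would vanish, contradicting $N^2\ne0$.

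So $e'$ is conjugate to $e$, and $e'\in AeA=Ae$. The idempotent $\pi(e')$ of the local algebra $\Lambda$ is nonzero, so $ee'=e$. Finally, $\Lambda_{\ge1}=\pi(e'Je')\subseteq I_1$. □

Let $I_k$ be the order ideal generated by $I_1^k$. Since $I_1^k$ is spanned by positive elements, the $I_k$ form a decreasing sequence of $\ell$-ideals with $I_kI_l\subseteq I_{k+l}$. Also $\Lambda_{\ge k}\subseteq I_k$, since $\Lambda_1$ generates $\Lambda$. We have $\sigma I_1^{L+1}\subseteq(\sigma J)^{L+1}=0$, so $(*)$ applied to $I_1^{L+1}$ gives

$$I_{L+1}=0. \tag{2.4}$$

It follows that

$$\pi(I_k)=\Lambda\cap I_k=\Lambda_{\ge k}\qquad(k=1,2,3). \tag{2.5}$$

Indeed, suppose that the lowest nonzero component of $x\in\Lambda\cap I_k$ has degree $j<k$. Then $j\geq1$, since $x$ is nilpotent. By (F2), multiplying $x$ on the two sides by suitable homogeneous elements of total degree $L-j$ gives a nonzero element of $I_{L+1}$, contrary to (2.4).

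Let $k\in\{1,2\}$. The vector lattice $Y_k=I_k/I_{k+1}$ is annihilated on both sides by $I_1$, and $e'$ is positive modulo $I_1$. So

$$Px=e'xe'=e'\pi(x)$$

induces a positive projection on $Y_k$. By (2.5), the degree $k$ component of $\pi$ defines a map $\pi_k:Y_k\to\Lambda_k$ with the same kernel as $P$, and $\lambda\mapsto e'\lambda$ identifies $\Lambda_k$ with the range of $P$. We give $\Lambda_k$ the order of this lattice-subspace. We order $\Lambda_L$ by the pointed cone $\{\lambda\in\Lambda_L:e'\lambda\ge0\text{ in }A\}$.

**Lemma 2.5.** *A product of positive elements of $\Lambda_1$ and $\Lambda_2$ is positive if its degree is $2$ or $L$. The lattices $\Lambda_1$ and $\Lambda_2$ are Archimedean.*

*Proof.* For each factor $\lambda\in\Lambda_k$, choose a positive element of $e'\lambda+I_{k+1}$, and multiply these elements. The first claim follows from $(e'\lambda)(e'\mu)=e'\lambda\mu$ and (2.4). In particular, $\Lambda_L$ is directed.

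Suppose that $0\neq\lambda\in\Lambda_k$ is infinitesimal. Then so is every element $p\lambda p'\in\Lambda_L$, where $p,p'$ are products of positive elements of $\Lambda_1$. These elements span $\Lambda_L$ by (F2), which is impossible. □

**Theorem 2.6.** *For $k=1,2$, each $R_i\cap\Lambda_k$ is an order ideal of $\Lambda_k$. If $F=\mathbb Q$ and $A_{\mathbb Z}$ is a sublattice of $A$, then $\Lambda_{\mathbb Z}\cap\Lambda_k$ is a sublattice of $\Lambda_k$.*

*Proof.* Consider the order ideal $D=\{y\in Y_k:P|y|=0\}$, which lies in $\ker P$. For $a\in A^+$, both $e'a$ and $ae'$ are dominated modulo $I_1$ by a multiple of $e'$. Hence $D$ is a sub-bimodule. The left module $De'$ is spanned by positive elements. It is annihilated by $e$, since $\pi_k(D)=0$, and by $f$, since $fAe=0$. By $(*)$,

$$De'=0. \tag{2.6}$$

If $y=Py$, then $P|y|-|y|$ is positive and is killed by $P$, so it lies in $D$. Thus $\lambda\mapsto e'\lambda$ is a lattice homomorphism from $\Lambda_k$ to $Y_k/D$.

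Below, $|\lambda|$ and $\lambda^\pm$ are computed in $\Lambda_k$. Let $\beta\in Ae\subseteq I$. Then $\beta e'=\beta$, and $|\beta|\le ce'$ in $I/I_1$ for some integer $c>0$. Multiplying by $e'\lambda^+$ and $e'\lambda^-$ gives

$$|\beta\lambda|\le c\,e'|\lambda|\quad\text{in }Y_k\qquad(\lambda\in\Lambda_k). \tag{2.7}$$

Let $\sigma_j$ be the average of the subgroup $\langle\gamma_j\rangle$, and put
$$\alpha=\Big((1-\sigma_i)\prod_{j\ne i}\sigma_j\Big)\otimes1_\Lambda\in Ae .$$
By the definition of $X$, an element $\lambda\in\Lambda$ satisfies $\alpha\lambda=0$ in $A$ exactly when $\lambda\in R_i$. We claim that, for $\lambda\in\Lambda_k$,

$$\lambda\in R_i\iff\alpha\lambda=0\text{ in }Y_k/D. \tag{2.8}$$

Indeed, if the right side holds, then $\alpha\lambda=\alpha\lambda e'\in I_{k+1}$ by (2.6). Then $\alpha\lambda\Lambda_{L-k}=0$ by (2.4), and (F3) applies.

Write $\Lambda_k=\bigoplus_jC_j$ with totally ordered Archimedean summands, and let $\lambda=\sum_j\lambda_j\in R_i$. By (2.7), the elements $\alpha\lambda_j$ are pairwise disjoint in $Y_k/D$. Their sum is zero, so each is zero, and $\lambda_j\in R_i$ by (2.8). Suppose that $\lambda_j\neq0$, and let $\mu\in C_j$. For every $t\in F$, (2.7) gives
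$$P|\alpha\mu|=P|\alpha(\mu-t\lambda_j)|\le c\,e'|\mu-t\lambda_j|.$$
For each $n$ we can choose $t$ with $|\mu-t\lambda_j|\le|\lambda_j|/n$. Since $\Lambda_k$ is Archimedean, $P|\alpha\mu|=0$, and so $\mu\in R_i$ by (2.8). Thus $R_i\cap\Lambda_k$ is a sum of some of the $C_j$, which proves the first assertion.

For the second, let $\lambda\in\Lambda_{\mathbb Z}\cap\Lambda_k$ and $\beta=1_G\otimes1_\Lambda$. Then $\beta\lambda=1_G\otimes\lambda\in A_{\mathbb Z}\cap I_k$. Clearing denominators, choose a positive $p\in A_{\mathbb Z}\cap I_k$ whose image in $Y_k$ is $c'e'\lambda^+$ with $c'\ge c$. By (2.7), in $Y_k/D$ we have $|\beta\lambda^+|\le p$ and $|\beta\lambda^-|\wedge p=0$. Therefore the element
$$x=\big((\beta\lambda)\wedge p\big)\vee(-p)\in A_{\mathbb Z}\cap I_k$$
has image $\beta\lambda^+$ in $Y_k/D$. Since $\pi(\beta)=e$, we obtain $\lambda^+=\pi_k(x)\in\Lambda_{\mathbb Z}$. □

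## 3. Lattice Order

We now use frames to encode polynomial inequalities together with an integrality condition.

**Definition 3.1.** A *system* of degree $d\ge2$ is a list of nonzero polynomials $p_1,\dots,p_m\in\mathbb Z[t_1,\dots,t_n]$ of degree at most $d$, with $n\ge2$ and $p_1=-(t_1+\dots+t_n)$. It is *solvable over* $\mathbb K$ if there are $t\in\mathbb R^n$ and $x\in\mathbb K^n$ such that
$$p_j(t)>0\ \text{ for all }j,\qquad x_i\ge t_i\ \text{ for all }i,\qquad x_1+\dots+x_n=0 .$$

Fix a system. Let $V$ be the free abelian group on $a_1,\dots,a_n,h$, and put $w=a_1+\dots+a_n$ and $V_i=\mathbb Za_i+\mathbb Zh$. Let $E=\mathbb Z^{n+1}$, with elements $\tau=(\tau_0,\dots,\tau_n)$. Set
$$W=\mathbb Zg\oplus\mathbb Zb\oplus\mathbb Zz\oplus\mathbb Zs_1\oplus\dots\oplus\mathbb Zs_m\oplus V\oplus V^*\oplus E\oplus E^* .$$

Let $B$ be the tensor ring of $W$ modulo the relation $gb=gw$. The rewriting rule $gb\to gw$ terminates and has no overlaps. So $B_k$ is the direct sum of those $k$-fold tensor products of the summands of $W$ in which $\mathbb Zg$ is never immediately followed by $\mathbb Zb$. The maps $\theta$ and $\Psi$ below are zero on all such products not mentioned in their definitions.

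Give $W$ the symmetric bilinear form in which $g,b,z,s_1,\dots,s_m$ are orthonormal, $V$ is paired with $V^*$, $E$ is paired with $E^*$, and all other pairings vanish. The product form is nondegenerate on $B_2$, which is the orthogonal complement of $g\otimes b$ in $W\otimes W$. Define $\theta:B_6\to\mathbb Z$ by
$$\theta(zqzq')=\langle q,q'\rangle\qquad(q,q'\in B_2).$$

Choose multilinear forms with integer coefficients, $\Phi_0$ on $V\times E^{d-1}$ and $\Phi_1,\dots,\Phi_m$ on $E^d$, such that
$$\Phi_0(h,\tau,\dots,\tau)=\tau_0^{d-1},\qquad\Phi_0(a_i,\tau,\dots,\tau)=-\tau_i\tau_0^{d-2},$$
$$\Phi_j(\tau,\dots,\tau)=\tau_0^d\,p_j(\tau_1/\tau_0,\dots,\tau_n/\tau_0).$$
They are obtained by ordering the factors of each monomial. Put $\Omega=B_2\oplus\mathbb Z\omega_0\oplus\dots\oplus\mathbb Z\omega_m$, and define a surjection $\Psi:B_{d+1}\to\Omega$ by
$$\begin{aligned}
\Psi(qz^{d-1})&=q&&(q\in B_2),\\
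\Psi(gv\tau^{(1)}\cdots\tau^{(d-1)})&=\Phi_0(v,\tau^{(1)},\dots,\tau^{(d-1)})\,\omega_0&&(v\in V),\\
\Psi(s_j\tau^{(1)}\cdots\tau^{(d)})&=\Phi_j(\tau^{(1)},\dots,\tau^{(d)})\,\omega_j,\\
\Psi(\tau^{(1)}\cdots\tau^{(d)}s_j)&=\tau^{(1)}_0\cdots\tau^{(d)}_0\,\omega_j .
\end{aligned}$$

Let $L=d+7$. Since $\theta$ vanishes on words that do not begin with $z$, the rule
$$yy'\mapsto\theta(y')\Psi(y)\qquad(y\in B_{d+1},\ y'\in B_6) \tag{3.1}$$
is a well-defined surjection $B_L\to\Omega$. Let $\Lambda$ be the quotient of $B$ by its kernel and by all degrees above $L$. Thus $\Lambda_k=B_k$ for $k<L$, and $\Lambda_L=\Omega$.

The subspaces that we want to be order ideals form two lists:
$$\mathbb Zg,\ \mathbb Zb,\ E,\ \mathbb Zs_1,\dots,\mathbb Zs_m\subseteq\Lambda_1;\qquad gV_1,\dots,gV_n\subseteq\Lambda_2. \tag{3.2}$$
Number each list in binary, starting from zero. For each list, digit position and digit value, take the sum of the members having that value in that position. This gives subgroups $U_1,\dots,U_r$ with $r=O(\log(m+n))$, and every member of (3.2) is an intersection of some of them. Put
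$$R_i=U_i\Lambda+\mathbb Z\omega_0+\dots+\mathbb Z\omega_m .$$

The reduction can now be written as follows.

> input $d;\ p_1,\dots,p_m$
>
> compute $\Lambda$ and $R_1,\dots,R_r$
>
> $\mathbf{RING}(p_1,\dots,p_m):=$ the ring $\mathbb Z[G]\oplus X$ with multiplication (2.2)

**Lemma 3.2.** *The data $\Lambda,R_1,\dots,R_r$ form a frame. For fixed $d$, the algorithm $\mathbf{RING}$ runs in polynomial time.*

*Proof.* Call a basis of $W_{\mathbb K}$ *adapted* if it consists of

- the letters $g,b,z,s_1,\dots,s_m$,
- a basis $h,\ a_1+x_1h,\dots,a_n+x_nh$ of $V_{\mathbb K}$, where $x\in\mathbb K^n$,
- a basis of $E$, and the bases dual to these two.

The words of length less than $L$ that avoid $gb$, together with the words of length two in $B_2\subseteq\Omega$ and the $\omega_j$, form a basis of $\Lambda_{\mathbb K}$. Each $R_i$ is spanned by the $\omega_j$ and by those of these words, including the ones in $\Omega$, that begin with a basis word of $U_i$. This proves (F1).

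Let $0\neq\lambda\in\Lambda_2\otimes\mathbb R$, and choose $q$ with $\langle\lambda,q\rangle\ne0$. By (3.1), the elements $yz\lambda zq$ with $y\in B_{d+1}$ span $\Lambda_L\otimes\mathbb R$. In degree one, apply this to $\lambda z$. This proves (F2).

For $\lambda$ of degree $k=1,2$, the product $\lambda z^{L-k}$ is the copy of $\lambda z^{2-k}$ in $B_2\subseteq\Omega$. By the description of $R_i$ above, it lies in $R_i$ only if $\lambda$ does. This proves (F3).

Finally, $|G|=3^r$ is polynomial in $m+n$, and so is the rank of $\Lambda$ for fixed $d$. The multiplication table is read off from (2.1)–(2.3) and (3.1). □

Now we can prove that the reduction is correct.

**Theorem 3.3.** *Let $A=\mathbf{RING}(p_1,\dots,p_m)$, and let $\mathbb K$ be $\mathbb Z$ or a subfield of $\mathbb R$. The following are equivalent:*

1. *the system is solvable over $\mathbb K$;*
2. *$A_{\mathbb K}$ has a positive basis containing $1$;*
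3. *$A_{\mathbb K}$ admits a lattice order.*

*Proof.* (1)⇒(2). Let $(t,x)$ be a solution. Decreasing the $t_i$ slightly, we may assume that $x_i>t_i$. Put $y_i=a_i+x_ih$, so that $w=\sum y_i$. When all arguments from $E_{\mathbb R}$ equal $(1,t)$, the forms
$$\tau_0,\qquad\Phi_j\ (j\geq1),\qquad\Phi_0(h,\cdot),\qquad\Phi_0(y_i,\cdot)$$
take the positive values $1$, $p_j(t)$, $1$ and $x_i-t_i$. They remain positive when the arguments range over a sufficiently narrow open cone around $(1,t)$. This cone contains a $\mathbb Z$-basis of $E$: take a primitive vector in it, extend that vector to a basis, and add a large multiple of it to the other basis vectors.

Use the adapted basis determined by this basis and by $x$. Since $gb=\sum gy_i$, the words avoiding $gb$ form a positive basis of $B_{\mathbb K}$. On these words $\theta$ is nonnegative and $\Psi$ has nonnegative coordinates. Hence the basis of $\Lambda_{\mathbb K}$ in Lemma 3.2 is positive, and Lemma 2.2 applies.

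(2)⇒(3) is clear.

(3)⇒(1). Apply Section 2 over the field of fractions $F$ of $\mathbb K$. By Theorem 2.6, the $F$-spans of the members of (3.2) are order ideals. In particular, each of $g,b,s_j$ is positive or negative, and $E_F$ is spanned by positive elements. A generating cone is Zariski dense, so there is a positive $\tau\in E_F$ with $\tau_0\neq0$ and $\Phi_j(\tau,\dots,\tau)\ne0$ for all $j\geq1$. Put $t_i=\tau_i/\tau_0$. Choose also a product $y$ of six positive elements of $\Lambda_1\otimes F$ with $\theta(y)\ne0$.

Fix $j$, and choose the sign for which $\pm s_j\geq0$. By Lemma 2.5, both
$$\pm s_j\tau^dy=\pm\theta(y)\tau_0^d\,p_j(t)\,\omega_j\qquad\text{and}\qquad\pm\tau^ds_jy=\pm\theta(y)\tau_0^d\,\omega_j$$
are positive. The cone in degree $L$ is pointed and $p_j(t)\ne0$, so $p_j(t)>0$.

Next, $\varepsilon gw=\varepsilon gb\ge0$ for some sign $\varepsilon$, and $\varepsilon gw\le\sum_i|ga_i|$. The module $\Lambda_2\otimes\mathbb K$ is a sublattice of $\Lambda_2\otimes F$; for $\mathbb K=\mathbb Z$ this is the second assertion of Theorem 2.6. Riesz decomposition in this sublattice gives
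$$\varepsilon gw=q_1+\dots+q_n,\qquad 0\le q_i\le|ga_i|,\qquad q_i\in\Lambda_2\otimes\mathbb K .$$
Each $q_i$ lies in the order ideal spanned by $gV_i$. Comparing coefficients, we find $q_i=\varepsilon g(a_i+x_ih)$ with $x_i\in\mathbb K$ and $\sum x_i=0$. The products
$$q_i\tau^{d-1}y=\varepsilon\,\theta(y)\,\tau_0^{d-1}(x_i-t_i)\,\omega_0$$
are all positive, so no two of the numbers $x_i-t_i$ have opposite signs. Their sum is $p_1(t)>0$. Hence $x_i\ge t_i$ for all $i$, and $(t,x)$ is a solution. □

**Theorem 3.4.** *No algorithm decides whether a given ring of finite rank admits a lattice order. The same holds for the existence of an Archimedean lattice order, of a lattice order with $1>0$, of a positive basis, and of a positive basis containing $1$.*

*Proof.* By the theorem of Davis, Putnam, Robinson and Matiyasevich [13], it is undecidable whether a polynomial $p\in\mathbb Z[t_1,\dots,t_{n-1}]$ has an integer zero. We pass to real inequalities in the manner of Richardson [16]. Add a variable $t_n$, and put $\delta=-(t_1+\dots+t_n)$. Write the finite expansion
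$$p(t+\xi)=p(t)+\sum_{\alpha\neq0}p_\alpha(t)\xi^\alpha,$$
and put $Q=\sum_{\alpha}(1+p_\alpha^2)$, summed over its terms. Consider the system
$$\delta,\qquad1-\delta,\qquad1-4p^2,\qquad1-2\delta Q .$$

If $(t,x)$ solves it over $\mathbb Z$, then $0\le x_i-t_i\le\delta<1$. So $|p(x)|\le|p(t)|+\delta Q(t)<1$, and $p(x)=0$. Conversely, extend an integer zero of $p$ to $x\in\mathbb Z^n$ with $\sum x_i=0$. Then $t=x-(\eta,\dots,\eta)$ gives a solution for small $\eta>0$.

Each property in the statement follows from condition (2) of Theorem 3.3 and implies condition (3). So the ring of this system has the property exactly when $p$ has an integer zero. □

**Theorem 3.5.** *Deciding, for a given ring $A$ of finite rank, whether $A_{\mathbb R}$ admits a lattice order is $\exists\mathbb R$-complete. For every subfield $F$ of $\mathbb R$, the same problem for $A_F$ is $\exists\mathbb R$-hard.*

*Proof.* Real solvability of strict quadratic inequalities with integer coefficients is $\exists\mathbb R$-hard, since it includes the realizability of simple planar order types (Mnëv [15]; see [14]). Given such inequalities in $t_1,\dots,t_{n-1}$, add a variable $t_n$ and the polynomial $p_1=-\sum t_i$. We may take $t_n$ as negative as we wish, so this system is solvable over $F$ exactly when the inequalities have a real solution. Lemma 3.2 and Theorem 3.3 give the hardness.

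For membership in $\exists\mathbb R$, recall that every finite-dimensional real vector lattice is built from $\mathbb R$ by direct sums and lexicographic extensions [4, Chapter XV]. So it has a basis $(b_i)$ indexed by a partially ordered set in which the elements above any given one form a chain. A vector is positive exactly when its coordinates at the maximal elements of its support are positive. Conversely, all such data define a lattice order.

The vectors $c_i(\ell)=b_i-\ell\sum_{j<i}b_j$ are positive, and each positive vector is a nonnegative combination of them for all large $\ell$. Thus the cone is closed under multiplication exactly when every $c_i(\ell)c_j(\ell)$ is positive for all large $\ell$. The coordinates of these products are polynomials in $\ell$ of degree at most two, whose eventual signs are determined by the signs of their coefficients. Quantifying over the partial order, the basis, its inverse matrix and the new structure constants gives an existential formula of polynomial size. □

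## 4. Directed Order

For directed orders, the Perron–Frobenius obstruction of Lemma 2.3 is the only one, and it can be tested efficiently. Write $\operatorname{Tr}(x)$ for the trace of left multiplication by $x$. We define $\mathbf{DIRRING}$ as follows.

> input $A$
>
> $\bar A:=$ the quotient of $A_{\mathbb Q}$ by its radical
>
> $c:=$ a generator of the center of $\bar A$ as a $\mathbb Q$-algebra
>
> choose rationals $q_0<c_1<q_1<\dots<c_l<q_l$, where $c_1,\dots,c_l$ are the real roots of the minimal polynomial of $c$
>
> $s_j:=$ the signature of the quadratic form $x\mapsto\operatorname{Tr}((c-q_j)x^2)$ on $\bar A$
>
> if $s_{j-1}>s_j$ for some $j$, then $\mathbf{DIRRING}(A)=$ `yes`, else $\mathbf{DIRRING}(A)=$ `no`

**Theorem 4.1.** *Let $A$ be a ring of finite rank, and let $\mathbb K$ be $\mathbb Z$ or a subfield of $\mathbb R$. The following are equivalent:*

1. *$A_{\mathbb K}$ admits a directed order;*
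2. *$A_{\mathbb R}$ has a quotient isomorphic to $M_k(\mathbb R)$ for some $k\ge1$;*
3. $\mathbf{DIRRING}(A)=$ `yes`.

*Proof.* (1)⇒(2). By Lemma 2.3, left multiplication by $a$ has a real eigenvalue for all $a$ in a nonempty open subset of $A_{\mathbb R}$. In $M_k(\mathbb C)$ the matrices without real eigenvalues are dense. The same holds in $M_k(\mathbb H)$, since every quaternion matrix is similar to a complex one. So the simple quotients of $A_{\mathbb R}$ cannot all be of these two types.

(2)⇒(1). Let $O\subseteq A_{\mathbb R}$ be the preimage of the set of matrices with strictly positive entries. Then $(O\cap A_{\mathbb K})\cup\{0\}$ is the positive cone of an order. The open cone $O$ contains some $u\in A$, and for each $x$ it contains $x+nu$ for all large $n$. So the order is directed.

(2)⇔(3). The roots $c_j$ correspond bijectively to the simple factors of $\bar A\otimes\mathbb R$ with center $\mathbb R$. The form $\operatorname{Tr}(x^2)$ has signature $k$ on $M_k(\mathbb R)$ and $-2k$ on $M_k(\mathbb H)$, as one sees by splitting into self-adjoint and skew-adjoint matrices. A complex factor contributes zero to every $s_j$, because $x\mapsto ix$ changes the sign of its form. Hence $s_{j-1}-s_j$ equals $2k$ if the factor belonging to $c_j$ is $M_k(\mathbb R)$, and $-4k$ if it is $M_k(\mathbb H)$. □

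In particular, every ring produced by $\mathbf{RING}$ admits a directed order, since it has a real character.

**Theorem 4.2.** *The algorithm $\mathbf{DIRRING}$ runs in polynomial time.*

*Proof.* The radical is the kernel of the bilinear form $\operatorname{Tr}(xy)$, so $\bar A$ and a basis $z_0,\dots,z_{k-1}$ of its center are found by rational linear algebra. Two distinct complex characters of the center agree on $\sum_ij^iz_i$ for at most $k-1$ values of $j$. So for some $1\le j\le k^3$ this element separates all the characters and generates the center, and we find it by computing minimal polynomials. Isolating real roots and computing signatures of rational quadratic forms also take polynomial time [3]. □
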